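# A Sharp Uniform Error Bound for Half-space Learning with Bounded Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best lower error bound that holds for all unitarily invariant algorithms, all target half-spaces and all marginals on the unit sphere of $\mathbb R^N$ with density between $a$ and $b$. For $m=o(N^2)$ examples it has the order $\frac{N}{N+m}e^{-Km/N}$, where $K$ is the largest relative entropy of such a density. An arbitrarily small perturbation of the uniform distribution can therefore turn the barrier $N/m$ into an exponential. When $m$ is proportional to $N$, the optimal order, including the exact exponent, is attained by an efficient kernel algorithm.

## 1 Introduction

Fix $0<a<1<b$. Let $\mathcal M$ be the set of probability measures on the unit sphere $\mathcal S\subset\mathbb R^N$ whose density with respect to the uniform distribution $\sigma$ lies between $a$ and $b$. A learning algorithm $f:\mathcal S^m\times\{-1,1\}^m\to\mathcal S$ is *symmetric* if $f(V\mathbf x,\mathbf y)=Vf(\mathbf x,\mathbf y)$ for all orthogonal $V$. How small can its error be, if the target, the marginal in $\mathcal M$ and the algorithm are all as favourable as possible? The answer involves

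$$K=\frac{(1-a)\,b\ln b+(b-1)\,a\ln a}{b-a}>0,\qquad \mathcal E(\alpha)=\frac{e^{-K\alpha}}{1+\alpha}.$$

Throughout, $c$ and $C$ denote positive constants which depend only on $a$ and $b$.

**Theorem 1.** *Let $N\ge4$, $n=N-1$, $m\ge1$ and*
$$\beta(t)=e^{-nt}+\exp\left(-\frac{2n^2t^2}{m\ln^2(b/a)}\right).$$

*(i) For every symmetric $f$, every $u\in\mathcal S$, every $\mu\in\mathcal M$ and every $t>0$,*
$$\Pr_{\mathbf x\sim\mu^m}\Big\{\mathrm{err}_{\mu,u}(f(\mathbf x,u(\mathbf x)))<\frac{a}{e\pi}\,e^{-2t}\,\mathcal E(m/n)\Big\}\le\beta(t).$$

*(ii) For every $t\ge1$ there is a symmetric $f$ such that, for every $u\in\mathcal S$, some $\mu\in\mathcal M$ satisfies*
$$\Pr_{\mathbf x\sim\mu^m}\big\{\mathrm{err}_{\mu,u}(f(\mathbf x,u(\mathbf x)))>e^{Ct}\,\mathcal E(m/n)\big\}\le3\beta(t).$$

With $t=1$ the two parts match up to a constant factor whenever $m=o(N^2)$. With $t=(m/n)^{2/3}$ they show that the best error is $\exp(-(K+o(1))m/n)$ whenever $m/n\to\infty$, whether or not $N$ grows.

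The question comes from Maurer and Pontil [14, Theorem 2], who prove a lower bound for these same algorithms, targets and marginals. Their deviation probability carries a factor $b^m$, which makes the bound vacuous for $m\ge N/(1+\ln b)$. One might blame this factor on the proof, since errors under $\mu\in\mathcal M$ and under $\sigma$ differ only by constants. Theorem 1 extends the uniform bound to all sample sizes and shows that an exponential loss is unavoidable. Its exact rate is $K$, which is smaller than $\ln b$. For $a=1-\epsilon$ and $b=1+\epsilon$ we have $K\sim\epsilon^2/2$.

The algorithm in (ii) searches exhaustively for the direction in which the density oscillates. This leaves open whether the barrier $N/m$ survives for efficient algorithms. Our main result is that it does not, and that efficiency costs only a constant factor in the error.

Let $\gamma$ be the standard Gaussian measure. A *profile* is a measurable function $h:\mathbb R\to[a,b]$ with $\int h\,d\gamma=1$. It defines a marginal $\mu_{h,u}\in\mathcal M$ with density $h(Q_N(\langle u,x\rangle))$, where $Q_N$ is the increasing map which carries the law of $\langle u,x\rangle$ under $\sigma$ to $\gamma$.

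A *kernel algorithm with $T$ steps* returns a normalized linear combination of the inputs. It computes the coefficients from the labels by $T$ multiplications with the Gramian, interleaved with coordinatewise operations. Such an algorithm is symmetric. It runs in time $O(TNm)$ if evaluating a fixed scalar function counts as one operation.

**Theorem 2.** *For every $\alpha\ge C$ there are a profile $h$ and a kernel algorithm with at most $C\alpha^2$ steps with the following property. If $N\to\infty$ and $m/N\to\alpha$, then for every target $u$ the error under $\mu_{h,u}$ is at most $C\mathcal E(\alpha)$, with probability tending to one.*

The algorithm depends on $h$ but not on $u$. The profile depends on $\alpha$, and this is necessary, although a single profile comes close.

**Theorem 3.** *Let $N\to\infty$ and $m/N\to\alpha$. The following hold with probability tending to one.*

*(i) There is one profile $h$ such that, for every $\alpha\ge C$, some kernel algorithm with at most $C\alpha$ steps has error at most $\exp(-c\alpha/\ln^2\alpha)$ for the target $u$ under $\mu_{h,u}$.*

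*(ii) For every profile $h$, every $\epsilon>0$ and all $\alpha\ge\alpha_0(h,\epsilon)$, every symmetric algorithm has error at least $e^{-\epsilon\alpha}$ for the target $u$ under $\mu_{h,u}$.*

Section 2 fixes notation and Section 3 contains the proofs. Section 4 discusses earlier work, and Section 5 draws a consequence for the value of domain knowledge.

## 2 Notation

For $u,x\in\mathcal S$ let $u(x)=\operatorname{sgn}\langle u,x\rangle$, with $\operatorname{sgn}0=-1$, and let $u(\mathbf x)=(u(x_1),\dots,u(x_m))$. Algorithms are assumed measurable. The error of a hypothesis $v$ is $\mathrm{err}_{\mu,u}(v)=\mu\{x:u(x)\ne v(x)\}$. If $\rho(u,v)$ is the angle between $u$ and $v$, then $\mathrm{err}_{\sigma,u}(v)=\rho(u,v)/\pi$. Hence for $\mu\in\mathcal M$

$$\frac a\pi\,\rho(u,v)\le\mathrm{err}_{\mu,u}(v)\le\frac b\pi\,\rho(u,v).\tag{1}$$

An *$r$-net* is a maximal $r$-separated subset of $(\mathcal S,\rho)$. By volume comparison, a cap of radius $kr$, where $k\ge1$ is real, contains at most $(3k)^n$ of its points.

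We write $\varphi$ for the density of $\gamma$, and $Z$ for a standard normal variable independent of everything else. For bounded $g$ and $s>0$ put $P_sg(r)=\mathbb E\,g(r+sZ)$, so that $s(P_sg)'(r)=\mathbb E\,Zg(r+sZ)$.

Let $p=(1-a)/(b-a)$, and let $H$ be the 1-periodic function equal to $b$ on $[0,p)$ and to $a$ on $[p,1)$. Then $\int_0^1H=1$ and $\int_0^1H\ln H=K$. Constants without an index may change from line to line.

## 3 Proofs

The plan is as follows. Locating $u$ within an angle $\theta$ takes about $n\ln(1/\theta)$ nats. The labels supply at most $n\ln(e(1+m/n))$ of them, and each input supplies at most $K$. This gives the lower bound. A density which oscillates like $H$ along $u$, at one well-chosen frequency, delivers all this information to an exhaustive search. An iterative algorithm can use an oscillation only when its current accuracy is comparable to the period. We therefore distribute the inputs over many frequencies, so that every scale has just enough information to reach the next. An entropy identity shows that almost none is wasted.

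### The lower bound

*Proof of Theorem 1(i).* Put $\alpha=m/n$ and let $0<\theta\le\pi/2$. The hyperplanes $x_i^\perp$ cut $\mathcal S$ into at most $2\sum_{k\le n}\binom{m-1}{k}\le2(e(1+\alpha))^n$ cells [8]. The map $u\mapsto f(\mathbf x,u(\mathbf x))$ is constant on each cell, and a cap of radius $\theta$ has measure at most $\frac12\sin^n\theta$. So for every algorithm and every $\mathbf x$

$$\sigma\{u:\rho(f(\mathbf x,u(\mathbf x)),u)<\theta\}\le(e(1+\alpha)\theta)^n.\tag{2}$$

Let $E_u=\{\mathbf x:\rho(f(\mathbf x,u(\mathbf x)),u)<\theta\}$. For symmetric $f$ the number $\sigma^m(E_u)$ does not depend on $u$. Taking $\theta=e^{-1-2t}\mathcal E(\alpha)$ and averaging over $u$, we get $\sigma^m(E_u)\le e^{-Km-2nt}$ from (2).

Let $\eta$ be the density of $\mu$. Bounding $z\ln z$ by its chord on $[a,b]$ gives $\mathbb E_\mu\ln\eta\le K$. By Hoeffding's inequality, $\prod_i\eta(x_i)\le e^{Km+nt}$ outside a set whose $\mu^m$-measure is at most the second term of $\beta(t)$. Thus $\mu^m(E_u)\le\beta(t)$, and (1) concludes the proof. □

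### One frequency

**Lemma 1.** *Let $G\ge0$ be bounded and 1-periodic with mean $\bar G$. Let $g$ be integrable with total variation $V$, and let $\omega>0$. Then*
$$\Big|\int G(\omega r)g(r)\,dr-\bar G\int g\Big|\le\frac{\bar GV}{\omega}.$$

*Proof.* The primitive of $G-\bar G$ which vanishes at $0$ is bounded in absolute value by $\bar G$. Integrate by parts. □

For $0<\delta\le1$ and $w\in\mathcal S$ define
$$\eta_w(x)=H\big(\sqrt N\langle w,x\rangle/\delta+\phi\big).$$
The integral $\int\eta_w\,d\sigma$ is independent of $w$, is continuous in $\phi$, and has average one over $\phi\in[0,1]$. We fix $\phi$ so that it equals one. Then $\mu_w=\eta_w\sigma$ belongs to $\mathcal M$. Since $\eta_w$ takes only the values $a$ and $b$, we have $\mathbb E_{\mu_w}\ln\eta_w=K$.

Given the target $u$, put $\ell_w(x)=\eta_w(x)$ if $w(x)=u(x)$, and $\ell_w(x)=\eta_w(x)/(4b)$ otherwise.

**Lemma 2.** *There are constants $\delta_0\in(0,1]$ and $c_1,C_1>0$ such that for $\delta\le\delta_0$ and $\rho=\rho(u,w)>0$*

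$$\mu_u\{\ell_w\ne\ell_u\}\le C_1\rho/\delta,\tag{3}$$
$$\mathbb E_{\mu_u}\sqrt{\ell_w/\ell_u}\le1-c_1\min(\rho/\delta,1),\tag{4}$$
$$\mathbb E_{\mu_u}\ell_w\le1+C_1\delta/\rho-c_1\rho.\tag{5}$$

*Proof.* Let $e,e'$ be orthonormal, $x\sim\sigma$ and $z=\langle e,x\rangle$. Given $z$, the variable $\langle e',x\rangle/\sqrt{1-z^2}$ has density proportional to $(1-r^2)^{(N-4)/2}$ on $[-1,1]$. This density is unimodal and at most $\sqrt{N/2\pi}$. So the conditional density of $\sqrt N\langle e',x\rangle$ has total variation at most $(1-z^2)^{-1/2}$. Moreover $\mathbb E\,Nz^2=1$ and $\mathbb E(1-z^2)^{-1}=(N-2)/(N-3)\le2$. Write $\Delta(\rho)=\sigma\{\eta_u\ne\eta_w\}$, which depends on $u,w$ only through $\rho$.

For (3) we may assume $\rho\le\delta$. Take $e$ along $u-w$ and $e'$ along $u+w$. The arguments of $H$ in $\eta_u$ and $\eta_w$ are $A\pm B$, where
$$A=\phi+\cos(\rho/2)\sqrt N\langle e',x\rangle/\delta,\qquad B=\sin(\rho/2)\sqrt Nz/\delta.$$
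The two values can differ only if $A$ is within $|B|$ of a jump of $H$. By Lemma 1 this has conditional probability at most $4|B|(1+2(1-z^2)^{-1/2})$. The Cauchy–Schwarz inequality gives $\Delta(\rho)\le C\rho/\delta$. The left side of (3) is at most $b(\Delta(\rho)+\rho/\pi)$, so (3) follows.

Next take $e=u$ and $w=u\cos\rho+e'\sin\rho$, with $\rho<\pi$. Applying Lemma 1 to $\eta_w$, conditionally on $z$, gives

$$\int\eta_u\eta_w\,d\sigma\le1+\frac{2b\delta}{\sin\rho}.\tag{6}$$

Since $\int\eta_u^2\,d\sigma=1+(b-1)(1-a)$, it follows that
$$(b-a)^2\Delta(\rho)=\int(\eta_u-\eta_w)^2d\sigma\ge2(b-1)(1-a)-\frac{4b\delta}{\sin\rho}.$$
So there is a constant $M\ge1$ with $\Delta(\rho)\ge c$ for $M\delta\le\rho\le\pi/2$. Put $\delta_0=\pi/(4M)$. If $\rho<M\delta$ and $k=\lceil M\delta/\rho\rceil$, then $M\delta\le k\rho\le\pi/2$. Taking $k$ steps along a great circle shows that $c\le\Delta(k\rho)\le k\Delta(\rho)$. Therefore $\Delta(\rho)\ge c\min(\rho/\delta,1)$ for all $\rho\le\pi/2$. Now (4) follows for all $\rho$ from
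$$\mathbb E_{\mu_u}\sqrt{\ell_w/\ell_u}\le\int\sqrt{\eta_u\eta_w}\,d\sigma-\frac{a\rho}{2\pi}=1-\tfrac12(\sqrt b-\sqrt a)^2\Delta(\rho)-\frac{a\rho}{2\pi}.$$

If $1-\rho/\pi\ge1/(4b^2)$, then $\sin\rho\ge c\rho$. In this case (5) follows from (6) and $\mathbb E_{\mu_u}\ell_w\le\int\eta_u\eta_w\,d\sigma-a^2\rho/(2\pi)$. Otherwise $\mathbb E_{\mu_u}\ell_w\le\frac14+b^2(1-\rho/\pi)\le\frac12$, which also gives (5). □

*Proof of Theorem 1(ii).* Put $\alpha=m/n$. The claim is trivial for bounded $\alpha$, so assume $\alpha\ge\pi/\delta_0$. We first ignore symmetry. With a large constant $B$, let
$$\delta=\min(\delta_0,e^{Bt-K\alpha}),\qquad r=\delta/\alpha.$$
Let $f_0$ maximize $L(w)=\prod_i\ell_w(x_i)$ over a fixed $r$-net. The function $L$ can be computed from the labeled sample.

Let $\mathbf x\sim\mu_u^m$, and let $u'$ be a net point within $r$ of $u$. By (3), the number of $i$ with $\ell_{u'}(x_i)\ne\ell_u(x_i)$ is binomial with mean at most $C_1n$. It exceeds $2C_1n+nt$ with probability at most $e^{-nt}$, and always $\ell_{u'}/\ell_u\ge a/(4b^2)$. We combine this with Hoeffding's inequality for $\ln L(u)$, whose mean is $Km$. With probability at least $1-\beta(t)$, the output $w$ satisfies

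$$L(w)\ge e^{-C_2nt}L(u)\qquad\text{and}\qquad L(w)\ge e^{Km-C_2nt}.\tag{7}$$

Consider net points with $\rho=\rho(u,w)\le\alpha\delta$ and $k\le\rho/r<k+1$, where $k\ge1$. Then $k\le\alpha^2$, so $m\min(\rho/\delta,1)\ge n\min(k,\alpha)\ge n\sqrt k$. By (4) and Markov's inequality, the probability that some such point with $k\ge k_0$ satisfies the first inequality in (7) is at most
$$\sum_{k\ge k_0}\big(6k\,e^{C_2t/2-c_1\sqrt k}\big)^n.$$
This is at most $e^{-nt}$ for $k_0=\lceil Ct^2\rceil$.

Points with $\rho>\alpha\delta$ exist only if $\delta=e^{Bt-K\alpha}$. For them (5) gives $\mathbb E L(w)\le e^{C_1n-c_1m\rho}$. Grouping them according to $k-1<\alpha\rho\le k$, we obtain
$$\sum_w\mathbb E L(w)\le\sum_{k\ge1}\Big(\frac{3k}\delta\,e^{C_1-c_1(k-1)}\Big)^n\le(C/\delta)^n.$$
So one of them satisfies the second inequality in (7) with probability at most $(Ce^{(C_2-B)t})^n$. This is at most $e^{-nt}$ when $B$ is large. Hence, for every $u$, with probability at least $1-3\beta(t)$ the output is within $k_0r\le e^{Ct}\mathcal E(\alpha)$ of $u$.

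To make the algorithm symmetric, apply the Gram–Schmidt process to $x_1,\dots,x_N$. This gives an orthogonal matrix $U$ with $U(V\mathbf x)=VU(\mathbf x)$. If these inputs are dependent, return $x_1$. Otherwise return $Uf_0(U^{-1}\mathbf x',\mathbf y')$, where $(\mathbf x',\mathbf y')$ are the other examples, and $f_0$ and $\delta$ are chosen for sample size $m-N$. Given $U$, the sample $U^{-1}\mathbf x'$ is drawn from $\mu_{U^{-1}u}$ and labeled by $U^{-1}u$, so the guarantee applies. Removing $N$ examples changes $\mathcal E$ by a bounded factor and decreases $\beta$. Now use (1). □

### The kernel algorithm

For a profile $h$ and $y=\pm1$ let $h^y(r)=h(r)1\{\operatorname{sgn}r=y\}$. For $0<s\le1$ define
$$\Psi_h(s)=s^2\,\mathbb E_{R\sim N(0,1-s^2)}\sum_{y=\pm1}\frac{(P_sh^y)'(R)^2}{P_sh^y(R)}.$$
By the Cauchy–Schwarz inequality, $\Psi_h\le2b$. This quantity measures the information available to a learner whose present angle to the target has sine $s$.

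**Proposition 1.** *Let $\kappa>1$ and $0<s_*<1$, and suppose that $\alpha\Psi_h(s)>\kappa$ for all $s\in[s_*,1]$. Then there is a kernel algorithm with at most $1+2\ln(1/s_*)/\ln\kappa$ steps with the following property. Under $\mu_{h,u}$, as $N\to\infty$ and $m/N\to\alpha$, the angle between its output and $u$ converges in probability to a limit which is at most $\arcsin s_*$.*

We use a special case of the state evolution theorem of Bayati and Montanari [3, Theorem 2]. In their notation the matrix is $\Gamma^\top/\sqrt n$, the functions $f_k$ are $F_k/\alpha$, and the functions $g_k$ return their first argument.

**Lemma 3.** *Let $\Gamma$ be an $m\times n$ standard Gaussian matrix, with $m/n\to\alpha\in(0,\infty)$. Let $o_1,o_2,\dots$ be independent copies of a square integrable variable $O$, independent of $\Gamma$. Let $F_k:\mathbb R^2\to\mathbb R$ be Lipschitz, with $\mathbb EF_0(0,O)^2>0$. Starting from $v_0=0$ and $\zeta_0=0$, and applying $F_k$ coordinatewise, define*
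$$v_{k+1}=\frac{\Gamma^\top F_k(\zeta_k,o)}{\alpha n}-\hat\lambda_kv_k,\qquad\zeta_{k+1}=\Gamma v_{k+1}-\frac{F_k(\zeta_k,o)}\alpha,$$
*where $\hat\lambda_k=\frac1m\sum_i\partial_1F_k(\zeta_{k,i},o_i)$. Put $\tau_0=0$ and $\tau_{k+1}^2=\mathbb EF_k(\tau_kZ,O)^2/\alpha$. Then for each $k$, almost surely,*
$$\|v_k\|\to\tau_k,\qquad\frac1m\sum_i\chi(\zeta_{k,i},o_i)\to\mathbb E\chi(\tau_kZ,O),$$
*for any $\chi$ with $|\chi(z)-\chi(z')|\le\mathrm{const}\cdot(1+\|z\|+\|z'\|)\|z-z'\|$.*

*Proof of Proposition 1.* We begin by choosing the scalar functions. Let $\xi$ have law $h\gamma$ and put $Y=\operatorname{sgn}\xi$. For $q=1-s^2$ let $R=q\xi+\sqrt{q(1-q)}Z$. Write $\mathbb E_0$ for the expectation when $\xi$ has law $\gamma$ instead. Under $\mathbb E_0$, the variables $R$ and $\xi-R$ are independent centered Gaussians with variances $q$ and $s^2$. With $W_y=P_sh^y$ we therefore have
$$\mathbb E_0[h^y(\xi)\mid R]=W_y(R),\qquad\mathbb E_0[\xi h^y(\xi)\mid R]=RW_y(R)+s^2W_y'(R).$$
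Let $g(\cdot,\pm1)$ be smooth and compactly supported, and let $g'$ be the derivative in the first argument. Gaussian integration by parts gives $\mathbb E_0[RgW_y]=q\,\mathbb E_0[g'W_y+gW_y']$. Hence
$$S(g):=\mathbb E[\xi g(R,Y)-qg'(R,Y)]=\sum_y\mathbb E_0[g(R,y)W_y'(R)],$$
while $\mathbb E\,g(R,Y)^2=\sum_y\mathbb E_0[g(R,y)^2W_y(R)]$. If $g$ approximates $W_y'/W_y$ in $L^2$ of the law of $(R,Y)$, then $S(g)^2/\mathbb Eg^2$ approximates $\Psi_h(s)/s^2$.

Start with $s_0=1$, and write $q_k=1-s_k^2$. While $s_k>s_*$, apply the above with $s=s_k$ to choose $g_k$ with $\alpha S(g_k)^2/\mathbb Eg_k^2>\kappa/s_k^2$. Define $q_{k+1}$ by equating $q_{k+1}/(1-q_{k+1})$ to the left side. After rescaling $g_k$ we have

$$S(g_k)=q_{k+1},\qquad\mathbb Eg_k^2/\alpha=q_{k+1}(1-q_{k+1}).\tag{8}$$

Put $\lambda_k=\mathbb Eg_k'(R,Y)$. Since $s_{k+1}^2<s_k^2/\kappa$, we reach $s_T\le s_*$ within the stated number of steps. None of these choices depends on $N$ or $u$.

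Let $X$ have rows $\sqrt Nx_i$. The algorithm starts from $w_0=0\in\mathbb R^N$ and $r_0=0\in\mathbb R^m$ and iterates

$$w_{k+1}=\frac{X^\top g_k(r_k,\mathbf y)}{\alpha n}-\lambda_kw_k,\qquad r_{k+1}=Xw_{k+1}-\frac{g_k(r_k,\mathbf y)}\alpha.\tag{9}$$

It returns $w_T/\|w_T\|$, or $x_1$ if $w_T=0$. Each $w_k$ is a combination of the inputs, and each step uses one multiplication by $XX^\top$, so this is a kernel algorithm.

We now compare $X$ with a Gaussian matrix. All limits are in probability. The variables $\xi_i=Q_N(\langle u,x_i\rangle)$ are independent with law $h\gamma$, and $y_i=\operatorname{sgn}\xi_i$. We may write
$$x_i=\langle u,x_i\rangle u+\sqrt{1-\langle u,x_i\rangle^2}\;z_i/\|z_i\|,$$
where the $z_i$ are independent standard Gaussian vectors in $u^\perp$, independent of $\boldsymbol\xi=(\xi_i)$. Let $\Gamma$ have rows $z_i$ and put $\tilde X=\boldsymbol\xi u^\top+\Gamma$.

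Under $\sigma$, the variable $\sqrt N\langle u,x\rangle$ has variance one and converges in law to $\gamma$. Its monotone coupling with $\gamma$ therefore converges in $L^2$. As $h\le b$, we get

$$\mathbb E\big(\sqrt N\langle u,x_1\rangle-\xi_1\big)^2\to0.\tag{10}$$

Spherical and Gaussian concentration give $\max_i\big|\sqrt{N(1-\langle u,x_i\rangle^2)}/\|z_i\|-1\big|\to0$ and $\|\Gamma\|=O(\sqrt N)$. Consequently $\|X-\tilde X\|=o(\sqrt N)$ and $\|\tilde X\|=O(\sqrt N)$ in operator norm.

Apply Lemma 3 with $o_i=\xi_i+y_i$ and $F_k(\zeta,o)=g_k(q_k\xi+\zeta,y)$. Here $y=\max(-1,\min(1,o))$, $\xi=o-y$, and $g_k$ is extended affinely to $y\in[-1,1]$, which makes $F_k$ Lipschitz. By (8) and induction, $\tau_k^2=q_k(1-q_k)$. The lemma then gives
$$\hat\lambda_k\to\lambda_k,\qquad\frac{\langle\boldsymbol\xi,F_k(\zeta_k,o)\rangle}{\alpha n}-\lambda_kq_k\to S(g_k)=q_{k+1}.$$
Thus $\tilde w_k=q_ku+v_k$ and $\tilde r_k=q_k\boldsymbol\xi+\zeta_k$ satisfy (9) with $\tilde X$ in place of $X$, up to an error of norm $o(1)$ in the first equation.

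The $g_k$ are bounded and Lipschitz. Induction over the finitely many steps therefore gives $\|w_k-\tilde w_k\|=o(1)$ and $\|r_k-\tilde r_k\|=o(\sqrt N)$. Hence $\langle w_T,u\rangle\to q_T$ and $\|w_T\|^2\to q_T^2+\tau_T^2=q_T$. The cosine of the angle tends to $\sqrt{q_T}$, so the angle tends to $\arcsin s_T$. □

### Many frequencies

It remains to find a profile for which $\Psi_h$ stays above $1/\alpha$ on a long range of scales. The labels take care of the coarse scales.

**Lemma 4.** *Every profile satisfies $\Psi_h(s)\ge c_0s$, where $c_0=a^2/(9b)$.*

*Proof.* For $r\le0$ we have $s(P_sh^{+1})'(r)=\mathbb E[Zh(r+sZ);Z>-r/s]\ge a\varphi(r/s)$. Likewise $s(P_sh^{-1})'(r)\le-a\varphi(r/s)$ for $r\ge0$. The denominators in $\Psi_h$ are at most $b$, so
$$\Psi_h(s)\ge\frac{a^2}b\,\mathbb E_{R\sim N(0,1-s^2)}\varphi(R/s)^2=\frac{a^2}{2\pi b}\,\frac s{\sqrt{2-s^2}}\ge c_0s.\qquad\square$$

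For $x>0$ define the entropy and the scaled Fisher information of the smoothed wave,
$$D(x)=\int_0^1P_xH\,\ln P_xH,\qquad\psi(x)=x^2\int_0^1\frac{((P_xH)')^2}{P_xH}.$$

**Lemma 5.**

*(a) $\|x(P_xH)'\|_\infty\le C\min(1,1/x)$ and $\psi(x)\le C\min(x,1)$. Also $\psi\ge c$ on $[1/8,1]$.*

*(b) $D(x)-D(x')\le\frac12\big((x'/x)^2-1\big)\psi(x)$ for $x<x'$.*

*(c) $D(x)\ge K-Cx$ for all $x$, and $D(x)\le C\psi(x)$ for $x\ge1$.*

*Proof.* The quantity $x(P_xH)'(r)=\int H(r+xz)z\varphi(z)\,dz$ is bounded in absolute value by $b$. By Lemma 1 it is also bounded by $C/x$. Since $\int_0^1|(P_xH)'|\le2(b-a)$ and $P_xH\ge a$, the upper bound on $\psi$ follows. The function $\psi$ is continuous. It is positive because $P_xH$ has a nonzero first Fourier coefficient. This proves (a).

The heat equation $\partial_xP_xH=x(P_xH)''$ gives de Bruijn's identity $D'(x)=-\psi(x)/x$. The function $\psi(x)/x^2$ is nonincreasing, because $P_{x'}H$ is an average of translates of $P_xH$ and $(A,W)\mapsto A^2/W$ is convex. Integrating from $x$ to $x'$ proves (b).

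Integrating from $0$, where $D(0+)=K$, and using (a) proves the first part of (c). For the second part, Poincaré's inequality on the circle gives
$$D(x)\le\int_0^1(P_xH-1)^2\le\int_0^1((P_xH)')^2\le b\psi(x)/x^2.\qquad\square$$

Now take finitely or countably many frequencies $\omega_k>0$, and weights $\nu_k>0$ with $\sum_k\nu_k\le1$. Choose disjoint intervals $I_k$ with $\gamma(I_k)=\nu_k$, and define

$$h(r)=H(\omega_kr+\phi_k)\ \text{ on }I_k,\qquad h(r)=1\ \text{ elsewhere}.\tag{11}$$

By continuity and averaging, we can choose the phases $\phi_k$ so that $\int_{I_k}h\,d\gamma=\nu_k$. Then $h$ is a profile.

**Lemma 6.** *For the profile (11) and all $s\in(0,1]$,*
$$\Psi_h(s)\ge\sum_k\nu_k\psi(s\omega_k)-C\Big(s+\sum_k\min(s,1/\omega_k)\Big).$$

*Proof.* Let $W=P_sh$ and $A=sW'$. By the Cauchy–Schwarz inequality, $s^2$ times the sum over $y$ in $\Psi_h$ is at least $A^2/W$. This function lies between $0$ and $b^2/a$, and $N(0,1-s^2)$ is within $Cs$ of $\gamma$ in total variation. Hence
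$$\Psi_h(s)\ge\sum_k\int_{I_k}\frac{A^2}W\,d\gamma-Cs.$$

Fix $k$ and let $x=s\omega_k$. Define $W_k$ and $A_k$ like $W$ and $A$, using the function $H(\omega_kr+\phi_k)$ on the whole line. Thus $W_k(r)=P_xH(\omega_kr+\phi_k)$ and $A_k(r)=x(P_xH)'(\omega_kr+\phi_k)$. At a point of $I_k$ with distance $d$ from the complement of $I_k$,
$$|A-A_k|+|W-W_k|\le b\,\mathbb E[1+|Z|;\,|Z|\ge d/s].$$
The Lebesgue integral of the right side over $I_k$ is at most $Cs$.

Put $g=A_k/W_k$. Then $|g|\le C\min(1,1/x)$ by Lemma 5(a), and
$$\frac{A^2}W\ge2gA-g^2W=\frac{A_k^2}{W_k}+2g(A-A_k)-g^2(W-W_k).$$
The last two terms change the integral over $I_k$ by at most $Cs\min(1,1/x)=C\min(s,1/\omega_k)$. Finally, $\varphi1_{I_k}$ has total variation at most one, so Lemmas 1 and 5(a) give
$$\int_{I_k}\frac{A_k^2}{W_k}\,d\gamma\ge\nu_k\psi(x)-\frac{\psi(x)}{\omega_k}\ge\nu_k\psi(x)-C\min(s,1/\omega_k).\qquad\square$$

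*Proof of Theorem 2.* Let $\kappa=1+1/\alpha\le2$. With a constant $B$ and an integer $J$ to be chosen, put for $1\le k\le J$
$$\omega_k=\frac{c_0\alpha}3\,k^3,\qquad\alpha\nu_k=\frac\kappa{2K}\Big(\big(1+\tfrac1k\big)^6-1\Big)+\frac B{k^2}+B\,1\{k=J\}.$$
Since $\frac12((1+1/k)^6-1)\le3/k+C/k^2$, we have
$$\alpha\sum_k\nu_k\le\frac{3\kappa}K\ln J+C_3,$$
where $C_3$ depends only on $a,b,B$. For $\alpha\ge1+C_3$ take $J=\lfloor\exp(K(\alpha-1-C_3)/3)\rfloor$. Then $\sum_k\nu_k\le1$, so (11) defines a profile $h$. We claim that $\alpha\Psi_h(s)>\kappa$ on $[1/\omega_J,1]$ if $B$ is large enough.

For $s\ge1/\omega_1$, Lemma 4 gives $\alpha\Psi_h(s)\ge3$. Otherwise let $j\le J$ be the largest index with $s\omega_j\le1$. Then
$$\tfrac18\le s\omega_j\le1,\qquad s\omega_1\le j^{-3},\qquad s\omega_J\ge1.$$
The error term of Lemma 6 satisfies
$$\alpha\Big(s+\sum_k\min(s,1/\omega_k)\Big)\le\frac3{c_0}\Big(\frac{j+1}{j^3}+\sum_{k>j}\frac1{k^3}\Big)\le\frac C{j^2}.$$
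The main part of the weights was chosen to make the sum telescope. Indeed $(\omega_{k+1}/\omega_k)^2=(1+1/k)^6$, so Lemma 5(b,c) gives
$$\sum_{k<J}\frac12\Big(\big(1+\tfrac1k\big)^6-1\Big)\psi(s\omega_k)\ge D(s\omega_1)-D(s\omega_J)\ge K-\frac C{j^3}-C\psi(s\omega_J).$$
Of the remaining terms we keep $Bj^{-2}\psi(s\omega_j)\ge cBj^{-2}$ and $B\psi(s\omega_J)$. Lemma 6 now yields
$$\alpha\Psi_h(s)\ge\kappa+\frac{cB-C}{j^2}+(B-C)\psi(s\omega_J),$$
with $c$ and $C$ independent of $B$. Fixing $B$ large proves the claim.

Our choice of $J$ gives $c\alpha e^{K\alpha}\le\omega_J\le C\alpha e^{K\alpha}$. Proposition 1, with $s_*=1/\omega_J$, provides an algorithm with at most $C\alpha^2$ steps and limiting angle at most $C\mathcal E(\alpha)$. The theorem follows from (1). □

*Proof of Theorem 3.* (i) Use (11) with $\omega_k=2^k$ for all $k\ge1$, and with weights $\nu_k$ proportional to $1/(k\ln^2(k+1))$ and summing to one. For $2^{-j-1}<s\le2^{-j}$ and $j\ge1$, Lemmas 5(a) and 6 give $\Psi_h(s)\ge c\nu_j-Cj2^{-j}$. This is at least $c\nu_j/2$ for all but finitely many $j$, and Lemma 4 covers the remaining scales. Hence $\Psi_h\ge c/(J\ln^2J)$ on $[2^{-J},1]$ for every $J\ge2$. Apply Proposition 1 with $\kappa=2$, $s_*=2^{-J}$ and $J=\lfloor c'\alpha/\ln^2\alpha\rfloor$, for a small constant $c'$.

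(ii) Approximating $\ln h$ in $L^1(\gamma)$, choose a Lipschitz function $g:\mathbb R\to[\ln a,\ln b]$ with
$$\int(\ln h-g)h\,d\gamma<\epsilon,\qquad\int e^g\,d\gamma<e^\epsilon.$$
Fix $r\in(0,1)$ with $b\operatorname{Lip}(g)\,r<\epsilon$. Let $\mathcal N$ be an $r$-net and put
$$\Lambda(\mathbf x)=\sum_{w\in\mathcal N}\exp\sum_ig(\sqrt N\langle w,x_i\rangle).$$
For large $N$ we have $\int\Lambda\,d\sigma^m\le(3\pi/r)^ne^{\epsilon m}$.

Let $\eta$ be the density of $\mu_{h,u}$, and let $u'$ be a net point within $r$ of $u$. By (10) and the choice of $r$, the bounded variable $\ln\eta(x)-g(\sqrt N\langle u',x\rangle)$ has mean less than $2\epsilon$ under $\mu_{h,u}$, for large $N$. By Hoeffding's inequality, $\prod_i\eta(x_i)\le e^{3\epsilon m}\Lambda(\mathbf x)$ with probability $1-o(1)$, uniformly in $u$.

Let $E_u$ be as in the proof of Theorem 1(i), now with $\theta=e^{-5\epsilon\alpha}$. By symmetry, $\mu_{h,u}^m(E_u)$ does not depend on $u$. Neither does $\Lambda$, so averaging over $u$ and using (2) gives
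$$\mu_{h,u}^m(E_u)\le o(1)+e^{4\epsilon m}\Big(\frac{3\pi e}r\Big(1+\frac mn\Big)e^{-5\epsilon\alpha}\Big)^n.$$
This tends to zero if $\alpha$ is large. Since $\epsilon$ was arbitrary, (1) completes the proof. □

## 4 Previous bounds

Long [13] proved a lower bound of order $N/m$ for the uniform distribution, and Balcan and Long [1] extended it to log-concave marginals. These results concern a worst-case target. The same order holds for every fixed $\mu\in\mathcal M$: by (2), any algorithm has error at least $an/(e^2\pi(n+m))$ on a uniformly random target, with probability at least $1-e^{-n}$. For $\mu=\sigma$, symmetry transfers this bound to each individual target. Theorems 1 and 2 measure how far that transfer fails on $\mathcal M$. Other lower bounds for rotation invariant algorithms [9, 15, 19] treat invariant or specially constructed input distributions. We know of no earlier sharp result for the class $\mathcal M$ considered in [14].

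That inputs can carry information about the target is familiar from semi-supervised learning [7]. Marginals with one distinguished direction were studied with the replica method by Reimann and Van den Broeck [17]. Herschkowitz and Nadal [10] bounded the mutual information in such models. Theorem 1(i) is in the same spirit. It combines the averaging argument of [14] with Cover's count and a standard change of measure.

The use of a periodic function to obtain exponential accuracy is due to Boufounos [5], in the setting of quantized Gaussian measurements. His bound for one-bit measurements has the order $\sqrt N\,c_r^{\,m/2N}$ with $c_r>1/2$, so its exponent approaches half of what bit counting permits. Several periods are used in [4] to make reconstruction tractable, and message passing is applied to such quantizers in [12]. Adaptive thresholds give efficient exponential decay with an unspecified constant in the exponent [2]. Periodic densities also appear as a source of computational hardness [6]. In our setting the examples are independent, the density is nearly constant, and the efficient algorithm matches both the exponent and the order of the prefactor in the lower bound.

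The iteration (9) is an instance of Rangan's generalized approximate message passing [16]. Allocating a resource so that an iterative decoder never stalls is the idea behind the capacity-achieving superposition codes of [11, 18]. There the resource is transmission power. Here it is probability mass, distributed over the frequencies of a single density.

## 5 Evaluation of domain knowledge

Maurer and Pontil use their bound to certify the benefit of side information, by comparing it with an upper bound for an informed learner. Theorem 1 determines the sample sizes for which such a certificate exists when the marginal is only known to belong to $\mathcal M$.

Suppose the informed learner has an error guarantee $d/m$, where $1\le d\ll N$. This is the order obtained when the target lies in a known $d$-dimensional subspace. For $m\ge N$, the ratio of $\mathcal E(m/n)$ to this guarantee has the order $(N/d)e^{-Km/n}$. The critical sample size is therefore
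$$m^*=\frac NK\ln\frac Nd.$$

Take $t=1$ in Theorem 1 and let $N\to\infty$. For $N\le m\le m^*-CN$, every symmetric algorithm has error at least twice the guarantee, for every target and every marginal in $\mathcal M$, with probability tending to one. At $m=m^*+CN$, some symmetric algorithm beats the guarantee for every target under a suitable marginal in $\mathcal M$, again with probability tending to one.

For densities within $\epsilon$ of one, $m^*$ is about $2\epsilon^{-2}N\ln(N/d)$. The benefit of domain knowledge can thus be certified far beyond $m=N$. To certify it beyond $m^*+O(N)$, one needs an assumption on the marginal other than upper and lower bounds on its density.
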